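# Depth-Penalized Neural Network Regression: Sharp Complexity at Growing Width and a Phase Transition in Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network machine regression penalizes the $\ell_1$ distance of every ReLU layer from the identity. We ask how far this penalty restricts the fitted function when the depth is free and the width grows. With a normalized first layer and $d\ge2$ predictors, the networks of width $W$ and penalty at most $R$ have $\varepsilon$-entropy
$$\frac{e^R}{\varepsilon}\,\min\Big\{W,\ \Big(\frac{e^R}{\varepsilon}\Big)^{\frac{2d}{d+3}}\Big\}^{\frac{(d-3)_+}{2d}}$$
up to powers of $\log(e^R/\varepsilon)$, whenever $W$ exceeds a multiple of that logarithm. This determines the minimax rate at each such width. For $d\ge3$, unlimited depth and width together give the rate of a single hidden layer. The formula also shows that the penalty acts as the logarithm of a norm. As a result, penalized least squares undergoes a phase transition, which we locate with its exact constant, and its best worst-case in-sample error is of order $1/\log n$. Exponentiating the penalty recovers the minimax rate up to logarithms.

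## 1 Introduction

In most applications of deep regression, the analyst does not know how many layers the signal requires. One remedy is to start with too many and let a penalty switch off the surplus. Neural network machine regression (NNMR; Zhang, Zhou and Song, 2026), building on Tan, Zhou and Lin (2024), does so by shrinking each weight matrix toward the identity. Its error bound, however, counts all parameters and all layers, so it does not reveal what the penalty achieves.

For one hidden layer, norm control is well understood. Networks with $\ell_1$-bounded output weights have entropy of order $\varepsilon^{-2d/(d+3)}$ (Siegel and Xu, 2024) and minimax rate $n^{-(d+3)/(2d+3)}$ up to logarithms (Parhi and Nowak, 2023). For deep networks with bounded path norm, Nakhleh and Nowak (2026) give upper and lower entropy bounds with different exponents. Maiale (2026) shows that, under a product of row norms, a second hidden layer already raises the exponent for every $d\ge2$.

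Less is known about distance from the identity. Xu and Zhang (2021) prove that summable distances make a ReLU network converge as its depth grows. The bound of Bartlett, Foster and Telgarsky (2017) allows the identity as a reference matrix, but grows like $\sqrt L$ when a fixed budget is spread over $L$ layers. Marion (2023) obtains a depth-free entropy bound of order $W^4/\varepsilon$ for residual networks whose weights vary slowly between layers, and leaves the dependence on width for future work.

In this paper, we determine the capacity of the depth penalty jointly in the accuracy, the width and the budget. First, we prove entropy bounds that match up to logarithms and do not involve the depth. For $d\ge4$, the resulting minimax rate moves continuously from $n^{-2/3}$ to the one-hidden-layer rate as $W$ grows to $n^{d/(2d+3)}$, and then stays there.

Second, we analyze the penalized estimator itself. Below an explicit value of the tuning parameter, it fits pure noise completely. Above that value, its worst-case squared error is at least of order $1/\log n$.

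Third, we show that exponentiating the penalty gives a nearly minimax estimator that needs no knowledge of the budget. We also give a pruning rule with a uniform error guarantee.

## 2 Methodology

We observe independent copies $(X_i,Y_i)$, $i\le n$, with $X_i\in[0,1]^d$, and put $\mathcal R_n(g)=n^{-1}\sum_i\{Y_i-g(X_i)\}^2$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a function are taken on the cube, and $\|\cdot\|_n$ is the empirical norm.

### 2.1 Neural Network

Write $\bar h=(1,h)$ for $h\in\mathbb R^W$. A network of width $W$ computes
$$h_0=u(x)=\{M_0(\alpha\odot x)+c_0\}_+,\qquad h_l=(M_lh_{l-1}+c_l)_+\quad(l\le L),\qquad g(x)=v\cdot\bar h_L,$$
where $\alpha$ is the input gate of NNMR. We call $L$ the depth. With $A_l=(c_l,\ M_l-I)$, the recursion reads $h_l=(h_{l-1}+A_l\bar h_{l-1})_+$. The depth penalty is
$$\mathrm{DP}=\sum_{l=1}^L\|A_l\|_1+\|v\|_1,$$
where the norms are entrywise. The output layer is not square, so we shrink it toward zero. Shrinking it toward a coordinate vector would change DP by at most one. We impose no prior bound on $\|g\|_\infty$.

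### 2.2 Depth Regularization

NNMR minimizes $\mathcal R_n(g)+\lambda_1\|\alpha\|_1+\lambda_2\mathrm{DP}$. This leaves $M_0$ free, which disables both penalties.

**Proposition 2.1.** *If the $X_i$ are distinct, $W\ge d+3$ and $L\ge2n$, the infimum of this objective is zero for all $\lambda_1,\lambda_2\ge0$.*

We therefore call a network *anchored* if each row of $(M_0\operatorname{diag}(\alpha),c_0)$ has $\ell_1$ norm at most one, and we absorb the gate into $M_0$. Let $\mathcal G(W,R)$ be the set of functions computed by anchored networks of width $W$, arbitrary depth and $\mathrm{DP}\le R$. The value $W=\infty$ stands for arbitrary finite width.

We study two estimators. Each is any anchored network of width $W$ and arbitrary depth that comes within $1/n$ of the infimum of its criterion:
$$\hat g_\lambda:\quad \mathcal R_n(g)+\lambda\,\mathrm{DP},\qquad\qquad \tilde g_\lambda:\quad \mathcal R_n(g)+\lambda\exp(2\,\mathrm{DP}).$$

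## 3 Theory

Fix $d\ge2$. Let $H_2(\varepsilon,\mathcal F)$ and $H_\infty(\varepsilon,\mathcal F)$ be the logarithms of the covering numbers of $\mathcal F$ in the two norms. We write $A\preceq B$ for $A\le CB$, and the constants $c,C>0$ may change between occurrences. Define
$$q=\frac{2d}{d+3},\qquad \gamma=\Big(1-\frac1q\Big)_+=\frac{(d-3)_+}{2d},\qquad \Phi_W(\beta)=\frac{(W\wedge\beta^{-q})^\gamma}{\beta}.$$

**Theorem 3.1.** *Let $R\ge1$, $0<\varepsilon\le1$ and $J=\log(e^R/\varepsilon)$. For every $W$,*
$$H_\infty\{\varepsilon,\mathcal G(W,R)\}\le CJ^{10}\,\Phi_W(\varepsilon e^{-R}).$$
*If $J\ge C$ and $W\ge CJ$, then*
$$H_2\{\varepsilon,\mathcal G(W,R)\}\ge cJ^{-8}\,\Phi_W(\varepsilon e^{-R}).$$
*The constants depend only on $d$.*

At unlimited width the entropy exponent is $\max(1,q)$. It equals the one-hidden-layer exponent for every $d\ge3$, in contrast with the norm studied by Maiale (2026). In the plane, depth raises it from $4/5$ to $1$.

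For the statistical results we assume the following.

- **(C1)** $X$ is uniform on $[0,1]^d$.
- **(C2)** $Y=g^*(X)+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$.
- **(C3)** $g^*\in\mathcal G(W,R)$, where $R\ge1$ is fixed and $W=W_n\ge C_0\log n$ for a sufficiently large $C_0(d)$.

Constants may now also depend on $R$ and $\sigma$. "With high probability" means with probability tending to one, uniformly in $g^*$ and $W$. The solution of $n\varepsilon_n^2=\Phi_W(\varepsilon_n)$ is
$$\varepsilon_n^2=n^{-2/3}\big(W\wedge n^{d/(2d+3)}\big)^{(d-3)_+/(3d)}.$$

**Corollary 3.1.** *Under (C1)–(C3), for large $n$, every estimator $\check g$ satisfies*
$$\sup_{g^*\in\mathcal G(W,R)}\Pr\big(\|\check g-g^*\|_2^2\ge c\,\varepsilon_n^2\log^{-8}n\big)\ge\tfrac12 .$$
*For $\lambda=\varepsilon_n^2\log^{13}n$, which does not involve $R$, we have with high probability*
$$\|\tilde g_\lambda-g^*\|_2^2+\|\tilde g_\lambda-g^*\|_n^2\preceq\varepsilon_n^2\log^{13}n .$$

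The linear penalty behaves very differently. The entropy in Theorem 3.1 reaches $n$ at a budget of about
$$\rho_n=\log n-\gamma\log(W\wedge n)\in\big[\tfrac12\log n,\ \log n\big].$$
The next result shows that this is exactly the first-order price of fitting noise.

**Theorem 3.2.** *Assume (C1)–(C3), fix $\eta\in(0,1)$, and let $\lambda=\lambda_n\ge0$ be deterministic.*

*(i) If $\lambda\le(1-\eta)\sigma^2/\rho_n$ and $g^*=0$, then $\mathcal R_n(\hat g_\lambda)\to0$ and $\|\hat g_\lambda-g^*\|_n^2\to\sigma^2$ in probability.*

*(ii) If $\lambda\ge(1+\eta)\sigma^2/\rho_n$, then $\|\hat g_\lambda-g^*\|_n^2\preceq\lambda$ with high probability.*

*(iii) For every sequence $\lambda_n$ there are $g^*=g_n^*\in\mathcal G(W,1)$ for which, with high probability,*
$$\|\hat g_\lambda-g^*\|_n^2\ge c\max(\lambda\wedge1,\ 1/\log n).$$

Thus the best worst-case in-sample error of $\hat g_\lambda$ is of exact order $1/\log n$, while $\tilde g_\lambda$ converges polynomially on the same class.

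## 4 Computation

NNMR prunes by resetting to $I$ every matrix within a threshold of $I$. This can destroy the fit. In Lemma A.3(b), inserting convex combinations between consecutive scores changes neither the output nor the penalty, and it brings every layer below any given threshold. Resetting those layers then leaves a constant function.

A safe alternative is to merge layers. Scan the network in order and close a block as soon as its total cost $\sum\|A_l\|_1$ reaches $R/L'$. Replace each closed block by one layer with matrix $\sum A_l$, and discard the unfinished last block.

**Proposition 4.1.** *For an anchored network with $\mathrm{DP}\le R$, where $R\ge1$, merging gives depth at most $L'$, does not increase DP, and changes the function by at most $CR^3e^R/L'$ in supremum norm.*

## 5 Discussion

Once the first layer is anchored, the depth penalty controls capacity without help from the architecture. The quantity that plays the role of a norm is $e^{\mathrm{DP}}$, and the objective should penalize that quantity.

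The results have several limits. The logarithmic factors are not sharp, and the lower bound does not cover sublogarithmic widths. The dimension is fixed, so variable selection is not addressed. Theorem 3.2 concerns in-sample error and near-global minimizers of unrestricted depth. It makes no claim about gradient descent on a network with a few layers.

## Appendix

### Proofs of Theorems

For a given network, put
$$a_l=\|A_l\|_1,\qquad t_l=\sum_{k\le l}a_k,\qquad S_l=\sum_{k\le l}A_k,\qquad r_i=\sum_l\|\text{row }i\text{ of }A_l\|_1 .$$
Since $1+q\gamma=\max(1,q)<2$, for $\beta\le\beta'$ we have
$$\frac{\beta'}{\beta}\le\frac{\Phi_W(\beta)}{\Phi_W(\beta')}\le\Big(\frac{\beta'}{\beta}\Big)^{\max(1,q)}.\tag{1}$$

**Proof of Proposition 2.1.** Let $P_k(x)=B(2X_k\cdot x-|X_k|^2+d+1)$. Then $P_j(X_j)-P_k(X_j)=B|X_j-X_k|^2$. For large $B$, all $P_k$ and $P_k+Y_k$ are positive on the cube, and $g=\max_k(P_k+Y_k)-\max_kP_k$ interpolates the data.

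Take first-layer neurons $(\Lambda,\Lambda x,0,0)$, using gates $\alpha_j=1/\Lambda$. Every fixed affine function is linear in these neurons with coefficients $O(1/\Lambda)$. By Lemma A.3(b), the last two neurons can compute $\sqrt\Lambda$ times the two maxima at cost $O(\Lambda^{-1/2})$. Use output weights $\pm\Lambda^{-1/2}$ and let $\Lambda\to\infty$. ∎

**Proof of Proposition 4.1.** The claims on depth and penalty are immediate. Place each merged layer at the last position of its block, and put $A_l=0$ elsewhere. Such layers act as the identity on nonnegative states. The matrices $S_l$ of the two networks then differ by at most $R/L'$ in $\ell_1$ norm, and merging does not increase any $t_l$. Apply Lemma A.1 with the original network primed and all neurons in $\mathcal I$. ∎

**Proof of Theorem 3.1.** *Upper bound.* Put $\beta=c\varepsilon R^{-3}e^{-R}$ and $L=\lceil1/\beta\rceil$. By Proposition 4.1, at the price of an error $\varepsilon/2$ we may assume that the depth is exactly $L$. Relabel the neurons, simultaneously in all layers, so that $r_1\ge r_2\ge\cdots$. Let $\mathcal I=\{1,\dots,W\wedge L\}$. Then $r_i\le R/i\le R\beta$ outside $\mathcal I$. If $W=\infty$, pad with zero neurons as needed.

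Form one list of functions, with $i,j\in\mathcal I$:

1. the functions $(A_l\bar u)_i$, in lexicographic order of $(i,l)$;
2. the constants $A_{l,ij}$, in lexicographic order of $(i,j,l)$;
3. the function $v\cdot\bar u$ and the constants $v_j$.

The list has $O(\beta^{-3})$ entries. Each has the form $b\cdot\bar u$, and the norms $\|b\|_1$ sum to at most $2R$. Each of $(S_l\bar u)_i$, $S_{l,ij}$, $v\cdot\bar u$ and $v_j$ is a difference of two partial sums of the list.

By Lemma A.2, the networks split into $\exp\{C\Phi_W(\beta)\log^4(1/\beta)\}$ groups within which these quantities agree up to $CR\beta$. Split further according to the integers $\lfloor t_l\rfloor$ and the first-layer parameters of the neurons in $\mathcal I$, rounded to accuracy $\beta$. This adds $O\{\beta^{-1}\log(1/\beta)\}$ to the logarithm of the number of groups.

By Lemma A.1, every group has diameter at most $CR^3e^R\beta\le\varepsilon/2$. Finally, $\log(1/\beta)\preceq J$ and $R\le J$, and (1) gives $\Phi_W(\beta)\preceq R^6\Phi_W(\varepsilon e^{-R})$.

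*Lower bound.* Now put $\beta=\varepsilon e^{-R}$ and $\bar W=W\wedge\beta^{-q}$. Take $K=1$ if $d\le3$ or $\bar W\le J^8$, and $K=\lfloor(\bar W/J^8)^{1/d}\rfloor$ otherwise. Let $2^T$ be the largest power of two not exceeding $\beta^{-1}J^{-4}K^{-(d+3)/2}$.

In the second case $K^{(d+3)/2}\le\beta^{-1}J^{-8/q}$, and $8/q>4$. Hence in both cases $1\le T\le2J$ for large $J$, and the width condition of Lemma A.4 holds. The quantities in that lemma satisfy
$$a\ge cJ\beta,\qquad N=2^TK^d\ge cJ^{-8}\Phi_W(\beta),$$
where we used $\gamma<1/2$.

Apply the lemma with random signs and $\eta=2^{-8}$. By Markov's inequality, at least half of the $2^N$ sign patterns $Z$ admit hidden layers of cost at most $1/4$ with $\|F-Z\|_2\le1/8$. A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of all patterns. Greedy selection therefore gives at least $e^{N/8}/2$ such patterns at mutual $L^2$ distance at least one.

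Amplify the neuron $a(1+F)$ by $e^{R-1}$, at cost at most $R-1/2$ by Lemma A.3(c), and use an output weight of at most $1/4$. Since $ae^{R-1}/4\ge3\varepsilon$ for large $J$, we obtain the following.

> **(P)** For each $0<b\le3\varepsilon$, the class $\mathcal G(W,R)$ contains at least $e^{N/8}/2$ functions $b(1+F)$ whose mutual $L^2$ distances lie in $[3b/4,\,9b/4]$.

The choice $b=3\varepsilon$ proves the bound. ∎

Let $\Psi_R(\delta)=\delta^{-1}\int_0^\delta[1+H_\infty\{t,\mathcal G(W,R)\}]^{1/2}\,dt$, which is nonincreasing in $\delta$. Theorem 3.1 and (1) give, for $\delta\le1$ and $R\ge1$,
$$\Psi_R(\delta)^2\le C(d)\,\Phi_W(\delta e^{-R})\log^{10}(e^R/\delta).\tag{2}$$
Lemma A.6 applies to $\mathcal G(W,R)$ whenever $\Psi_R(\delta)^2\le n\delta^2$.

**Proof of Corollary 3.1.** Use (P) with $\varepsilon=\varepsilon_n$, so that $N\ge cn\varepsilon_n^2\log^{-8}n$. Take $b^2=c'\varepsilon_n^2\log^{-8}n$ with $c'$ small. The pairwise Kullback–Leibler divergences are at most $n(9b/4)^2/(2\sigma^2)\le N/32$. Fano's inequality gives the lower bound.

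For the upper bound, let $\bar\varepsilon=\varepsilon_n\log^6n$ and $\delta_k=e^k\bar\varepsilon$. By (1) and (2), for large $n$ and all integers $k\ge1$,
$$\Psi_k(\delta_k)^2\le\Psi_k(\bar\varepsilon)^2\le Ce^{2k}n\varepsilon_n^2\log^{10}n\le n\delta_k^2 .$$
Apply Lemma A.6 to each $\mathcal G(W,k)$ and take a union bound. With high probability, every anchored network of width $W$ satisfies
$$\mathcal R_n(g)\ge\mathcal R_n(g^*)+\tfrac12\|g-g^*\|_n^2-Ce^{2\mathrm{DP}}\bar\varepsilon^2 .$$
Since $\bar\varepsilon^2=o(\lambda)$, comparison with $g^*$ yields
$$\tfrac12\|\tilde g_\lambda-g^*\|_n^2+\tfrac12\lambda e^{2\mathrm{DP}(\tilde g_\lambda)}\le\lambda e^{2R}+1/n .$$
This proves the empirical bound and shows that $\tilde g_\lambda\in\mathcal G(W,R+1)$. That class is uniformly bounded, so the second part of Lemma A.6 gives the population bound. ∎

**Proof of Theorem 3.2.** Write $\hat g=\hat g_\lambda$. The definition of $\rho_n$ gives $\Phi_W(e^{-\rho_n})\le n$. Fix $\zeta\in(0,1)$ and put $\delta=e^{-\zeta\rho_n/4}$. By (1) and (2),
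$$\Psi_{(1-\zeta)\rho_n}(\delta)^2\preceq ne^{-3\zeta\rho_n/4}\log^{10}n=o(n\delta^2).$$
By Lemma A.6, there is $c=c(\zeta)>0$ such that, with high probability,
$$\mathcal R_n(g)\ge\mathcal R_n(g^*)+\tfrac12\|g-g^*\|_n^2-n^{-c}\quad\text{for all }g\in\mathcal G\{W,(1-\zeta)\rho_n\}.\tag{3}$$
Also $\mathcal R_n(g^*)=\|\xi\|_n^2\to\sigma^2$ in probability.

*(i)* Fix $\eta_1\in(0,1)$. Choose $B\ge1$ so that the truncation $Y^B$ of $Y$ to $[-B,B]$ satisfies $\mathbb E(Y-Y^B)^2\le\eta_1$. Put $\eta_2=\eta_1/(\sigma^2+B^2)$. Take $K=1$ if $d\le3$, and otherwise
$$K=\max\big(1,\lfloor\{(W\wedge n)/\log^4n\}^{1/d}\rfloor\big).$$
Choose $T$ so that $N=2^TK^d\in[n/\eta_2,2n/\eta_2)$. For large $n$, Lemma A.4 applies with tolerance $\eta_2$, and $\log(1/a)\le\rho_n+O(\log\log n)$.

On each occupied box, let $Z$ equal $Y_i^B/B$ for the first observation in that box. On empty boxes use independent copies. Because $g^*=0$, these values are i.i.d., centered and independent of the design. Hence $\mathbb E\|F-Z\|_n^2=\mathbb E\|F-Z\|_2^2\le\eta_2$. An observation shares its box with probability at most $n/N\le\eta_2$. It follows that $\mathbb E\mathcal R_n(BF)\le C\eta_1$ with an absolute constant $C$.

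The function $BF$ is obtained by amplifying $a(1+F)$ by $B/a$ and subtracting $B$ in the output. Its penalty is therefore at most $\rho_n+O_P(\log\log n)$. Since $\eta_1$ is arbitrary,
$$\mathcal R_n(\hat g)+\lambda\,\mathrm{DP}(\hat g)\le\lambda\rho_n+o_P(1).\tag{4}$$
The right side is at most $(1-\eta)\sigma^2+o_P(1)$. By (3), $\mathrm{DP}(\hat g)>(1-\zeta)\rho_n$ with high probability. Then (4) gives $\mathcal R_n(\hat g)\le\zeta\sigma^2+o_P(1)$. As $\zeta$ is arbitrary, both claims follow.

*(ii)* Comparison with $g^*$ gives
$$\mathrm{DP}(\hat g)\le R+\{\mathcal R_n(g^*)+1/n\}/\lambda\le(1-\eta/3)\rho_n$$
with high probability. Now (3) yields $\tfrac12\|\hat g-g^*\|_n^2\le\lambda R+n^{-c}+1/n\preceq\lambda$.

*(iii)* If $\lambda\le\sigma^2/(2\rho_n)$, use (i). Otherwise, it suffices to prove a lower bound of order $\lambda\wedge1$. For a large constant $B$, put
$$\omega=\lceil B(\lambda\wedge1)^{-1/4}\rceil,\qquad y(x)=2\operatorname{dist}(\omega x_1,2\mathbb Z)-1,\qquad g^*=c_0\,\omega^{-2}y .$$
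By Lemma A.3(a), $g^*\in\mathcal G(W,1)$ for a small $c_0(d)\le1$. Comparison with the zero network gives
$$\mathcal R_n(\hat g)+\lambda\,\mathrm{DP}(\hat g)\le\mathcal R_n(g^*)+B^{-4}(\lambda\wedge1)+O_P(n^{-1/2}).\tag{5}$$
The remaining statements hold with high probability.

If $\mathrm{DP}(\hat g)>\rho_n/2$, then (5) gives $\mathcal R_n(\hat g)\le0.8\,\sigma^2$. The triangle inequality yields $\|\hat g-g^*\|_n\ge\sigma/10$.

If $\mathrm{DP}(\hat g)\le\rho_n/2$, then (3) and (5) give $\mathrm{DP}(\hat g)\le2B^{-4}\le1$. As a function of $x_1$, we have $y=\chi''$ with $\chi'(0)=\chi'(1)=0$ and $|\chi|\le\omega^{-2}$. Two integrations by parts and Lemma A.5 give $|\int\hat g\,y|\le4eB^{-4}\omega^{-2}$, whereas $\int g^*y=c_0\omega^{-2}/3$. For large $B$, therefore,
$$\|\hat g-g^*\|_2^2\ge c\,\omega^{-4}\ge c'(\lambda\wedge1).$$
The second part of Lemma A.6, applied to $\mathcal G(W,1)$ with $\delta=n^{-c}$, transfers this bound to $\|\cdot\|_n$. ∎

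### Lemmas

The first lemma shows that a network depends stably on the cumulative sums of its layers. Each neuron follows a reflected recursion of the kind introduced by Lindley (1952), and the argument adapts the classical stability of such recursions.

**Lemma A.1.** *Consider two anchored networks, unprimed and primed, of equal width and depth. Suppose that both penalties are at most $R$, where $R\ge1$, and that $t_l\le t_l'+1$ for all $l$. Let $\mathcal I$ be a set of neurons with $r_i,r_i'\le\delta$ for $i\notin\mathcal I$. Suppose that, for all $l$ and $i,j\in\mathcal I$, each of*
$$u_i,\qquad (S_l\bar u)_i,\qquad S_{l,ij},\qquad v\cdot\bar u,\qquad v_j$$
*is uniformly within $\delta$ of its primed counterpart. Then $\|g-g'\|_\infty\le CR^2e^R\delta$, where $C$ is absolute.*

*Proof.* Fix $x$ and let $z_l=h_l-u$. By induction, $\|\bar h_l\|_\infty\le e^{t_l}$. Since $h_{l-1}\ge0$, we have $|z_{l,i}-z_{l-1,i}|\le|(A_l\bar h_{l-1})_i|$. Thus
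$$|z_{l,i}|\le r_ie^{t_l},\qquad \sum_{k\le l}\|z_k-z_{k-1}\|_1\le\sum_{k\le l}a_ke^{t_{k-1}}\le e^{t_l}.\tag{6}$$
The recursion for $z$ is
$$z_{l,i}=\max\Big\{z_{l-1,i}+(A_l\bar u)_i+\sum_{j=1}^WA_{l,ij}z_{l-1,j},\ -u_i\Big\}.$$
For $i\in\mathcal I$, put $D_{l,i}=z_{l,i}-z'_{l,i}$ and
$$E_{l,i}=(S_l\bar u-S_l'\bar u')_i+\sum_{k\le l}\sum_{j\in\mathcal I}(A_k-A_k')_{ij}z_{k-1,j}+\sum_{k\le l}\sum_{j\notin\mathcal I}(A_{k,ij}z_{k-1,j}-A'_{k,ij}z'_{k-1,j}).$$
Since $z_0=0$, summation by parts turns the middle term into
$$\sum_{1\le k<l}\sum_{j\in\mathcal I}\{(S_l-S_l')-(S_k-S_k')\}_{ij}(z_{k,j}-z_{k-1,j}).$$
Hence (6) gives $\|E_l\|_\infty\le\delta+2\delta e^{t_l}+\delta(e^{t_l}+e^{t_l'})\le11\delta e^{t'_l}$.

A difference of two maxima lies between the differences of their arguments. So $D_{l,i}$ lies between $u_i'-u_i$ and
$$D_{l-1,i}+\sum_{j\in\mathcal I}A'_{l,ij}D_{l-1,j}+E_{l,i}-E_{l-1,i}.$$
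For $U_l=D_l-E_l$, this implies
$$\|U_l\|_\infty\le\max\big\{(1+a_l')\|U_{l-1}\|_\infty+a_l'\|E_{l-1}\|_\infty,\ \ \delta+\|E_l\|_\infty\big\}.$$
Induction gives $\|U_l\|_\infty\le12\delta(1+t_l')e^{t_l'}$, and so $\|D_L\|_\infty\le CRe^R\delta$. Finally,
$$g-g'=(v\cdot\bar u-v'\cdot\bar u')+\sum_{j\in\mathcal I}\{(v_j-v_j')z_{L,j}+v_j'D_{L,j}\}+\sum_{j\notin\mathcal I}(v_jz_{L,j}-v_j'z'_{L,j}),$$
and (6) completes the proof. ∎

**Lemma A.2.** *Let $0<\beta\le1/4$ and $m\preceq\beta^{-3}$. Consider all sequences $f_k=(b_1+\dots+b_k)\cdot\bar u$, $k\le m$, where $u$ is any anchored first layer of width $W$ and $\sum_k\|b_k\|_1\le1$. In the norm $\max_k\|f_k\|_\infty$, this set has $2\beta$-entropy at most $C\Phi_W(\beta)\log^4(1/\beta)$.*

*Proof.* Let $\mathcal B$ be the set of all $b\cdot\bar u$ with $\|b\|_1\le1$. We use Theorem 2 of Siegel (2025) for the ReLU. It states that for every probability measure on $S^{d-1}\times[-1,1]$ there is one with at most $N$ atoms such that the two averages of $(\theta\cdot x+z)_+$ differ by at most $C(d)N^{-1/q}$ on the unit ball.

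After scaling the cube into the ball, each element of $\mathcal B$ is an affine function with bounded coefficients plus a bounded linear combination of two such averages. Rounding the parameters of either the original $W$ neurons or of $N\asymp\delta^{-q}$ atoms gives
$$H_\infty(\delta,\mathcal B)\preceq(W\wedge\delta^{-q})\log(2/\delta),\qquad 0<\delta\le1 .$$

Choose a path $\Gamma$ on $[0,1]$ that starts at zero, is 1-Lipschitz in $\ell_1$, and visits the partial sums of the $b_k$ in order. Let $p=\lceil\log_2(1/\beta)\rceil$. Round the visiting times down to multiples of $2^{-p}$. This changes each $f_k$ by at most $\beta$. By monotonicity there are at most $(m+1)^{2^p+1}$ possible outcomes.

On a dyadic interval of length $2^{-j}$, where $0\le j\le p$, the increment of $\Gamma\cdot\bar u$ lies in $2^{-j}\mathcal B$. Record it to accuracy $\beta/(p+1)$, which is relative accuracy $\delta_j=2^j\beta/(p+1)\le1$. Every value at a rounded time is a sum of at most $p+1$ such increments, so it is determined up to $\beta$. The entropy is therefore at most a constant times
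$$\frac p\beta+p\sum_{j=0}^p2^j(W\wedge\delta_j^{-q})\preceq\frac p\beta+\frac{p^2}{\beta}\sum_{j=0}^p\delta_j(W\wedge\delta_j^{-q}).$$
For $\delta\le1$ we have $\delta(W\wedge\delta^{-q})\le(W\wedge\delta^{-q})^\gamma$. Since $\delta_j\ge\beta/(p+1)$ and $q\gamma<1$, each summand is at most $(p+1)(W\wedge\beta^{-q})^\gamma$. ∎

The constructions use three operations. The second is Lindley's recursion; running maxima were used for narrow ReLU networks by Hanin (2019).

**Lemma A.3.** *The following operations leave all other neurons unchanged.*

*(a) Let each of $\psi_1,\dots,\psi_r$ have the form $\sum_kb_k(x_i-z_k)_+$ in one coordinate, with knots $z_k\in[0,1]$. Suppose that all the $|b_k|$ together sum to at most $B$. For $0<\kappa\le1$, one can produce the neurons $1+\kappa^2\psi_j/B$ from $d+r$ anchored neurons at cost at most $(d+1)\kappa$.*

*(b) Let the scores $P_1,\dots,P_m$ be affine functions of existing neurons, and put $P_{m+1}=0$. A further neuron equal to zero can be turned into $(\max_kP_k)_+$ at cost $\sum_{k\le m}\|P_k-P_{k+1}\|_1$, where the norm is that of the coefficient vector.*

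*(c) A neuron can be multiplied by any factor in $[1,e^r)$ at cost at most $r$.*

*Proof.* (a) Start from the neurons $\kappa x_i$ and from $r$ neurons equal to one. Using biases, move $\kappa x_i$ through the values $\kappa(x_i-z)_+$ as $z$ runs through the knots in increasing order. This costs at most $\kappa$ per coordinate. At each knot, add $\kappa b_k/B$ times this neuron to the relevant target. These additions cost at most $\kappa$ in total. All partial sums have modulus at most one, so no target is cut by the ReLU.

(b) Apply $z\leftarrow(z+P_k-P_{k+1})_+$ for $k=1,\dots,m$. After step $k$, we have $z=\max_{j\le k+1}P_j-P_{k+1}$.

(c) Use $k$ layers with diagonal entry at most $1+r/k$, for large $k$. ∎

The next lemma is the source of the dependence on width. It stores $2^T$ different shallow networks on one shared first layer and makes each visible on its own periodic set.

**Lemma A.4.** *Let $d\ge2$ and $\eta\in(0,1)$. Let $K,T\ge1$ be integers and put $N=2^TK^d$. Assume $W\ge d+2T+1$ if $K=1$, and $W\ge CT^3K^d$ otherwise. There is a partition of the cube into $N$ boxes of equal volume with the following property.*

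*Let $Z$ take i.i.d. centered values in $[-1,1]$ on the boxes. From $Z$ and independent randomness, one can build the hidden layers of an anchored network of width $W$ in which one final neuron equals $a(1+F)$, where*
$$\mathbb E\,t_L\le\eta,\qquad \mathbb E\|F-Z\|_2^2\le\eta,\qquad a=\frac{c}{T^3\,2^TK^{(d+3)/2}}.$$
*The constants depend only on $d$ and $\eta$.*

*Proof. Step 1: the partition.* For $k\le T$, let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$, and put
$$\omega_k=K2^{\lfloor(k-1)/d\rfloor},\qquad y_k(x)=2\operatorname{dist}(\omega_kx_{i(k)},2\mathbb Z)-1,\qquad s_k(x)=\operatorname{sign}y_k(x).$$
Each $y_k$ is uniformly distributed on $[-1,1]$. Since $d\ge2$,
$$\omega_k^2\le K^22^{k-1}.\tag{7}$$
Divide the cube into $K^d$ subcubes $Q$ of side $1/K$. Each successive sign bisects the current boxes in one coordinate. Thus the pairs $(Q,s)$ with $s\in\{\pm1\}^T$ label $N$ boxes of equal volume. Let $\tau_{Q,s}$ be the corresponding values of $Z$.

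*Step 2: shallow networks with shared neurons.* We combine a Radon representation with Maurey's sampling argument. Related approximation results appear in Mao, Siegel and Xu (2026) and Liu, Mao and Xu (2025).

Fix a smooth $\varphi$ with compact support in $(0,1)^d$ and values in $[0,1]$, equal to one on the cube outside a set of measure $\eta/32$. Let $\varphi_Q$ be its copy scaled to $Q$, and put $f_s=\sum_Q\tau_{Q,s}\varphi_Q$.

For $\theta$ uniform on $S^{d-1}$, Fourier inversion in polar coordinates gives
$$\varphi_Q(x)=\mathbb E_\theta G_{Q,\theta}(\theta\cdot x),\qquad G_{Q,\theta}(z)=c_d\int_{\mathbb R}|r|^{d-1}\hat\varphi_Q(r\theta)e^{irz}\,dr .$$
These profiles are real. By Plancherel's identity and scaling,
$$\mathbb E_\theta\int G_{Q,\theta}^2=C\int_{\mathbb R^d}|w|^{d-1}|\hat\varphi_Q(w)|^2\,dw\preceq K^{-1}.\tag{8}$$

Let $\ell=\lceil C_1T\rceil$, $\mu=\ell K$ and $p=\ell^3K^d$. Let $\Delta(z)=\mu(1-\mu|z|)_+$. Draw $p$ independent pairs $(\theta_j,z_j)$ uniformly from $S^{d-1}\times[-B,B]$, where $B=\sqrt d+1$. Define
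$$\tilde\varphi_Q(x)=\frac{2B}{p}\sum_{j\le p}G_{Q,\theta_j}(z_j)\,\Delta(\theta_j\cdot x-z_j),\qquad \tilde f_s=\sum_Q\tau_{Q,s}\tilde\varphi_Q .$$
Each hat function is a combination of three anchored neurons with coefficient norm $O(\mu^2)$. All the $\tilde f_s$ therefore use the same $3p$ neurons. By (8) and the orthogonality of the $\tau_{Q,s}$, their coefficient norms satisfy
$$\mathbb E\|\tilde f_s\|_1\preceq\mu^2K^{(d-1)/2}\preceq T^2K^{(d+3)/2}.\tag{9}$$

On the cube, $\mathbb E\tilde\varphi_Q$ agrees with the function whose Fourier transform is $\hat\varphi_Q(w)\hat\Delta(|w|)$. Since $|1-\hat\Delta(r)|\le|r|/\mu$, its squared bias is at most $\|\nabla\varphi_Q\|_2^2/\mu^2\preceq K^{-d}\ell^{-2}$. Since $\int_{[0,1]^d}\Delta(\theta\cdot x-z)^2dx\preceq\mu$, (8) bounds its integrated variance by $C\mu/(pK)=CK^{-d}\ell^{-2}$. The constants in these two bounds do not depend on $C_1$.

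Given the sampled pairs, each $\tilde f_s(x)-f_s(x)$ is sub-Gaussian with variance proxy $\sum_Q\{\tilde\varphi_Q(x)-\varphi_Q(x)\}^2$. For $e_*=\max_s|\tilde f_s-f_s|$, the maximal inequality over $2^T$ variables gives
$$\mathbb E\|e_*\|_2^2\le CT\ell^{-2}\le\eta/36\tag{10}$$
when $C_1$ is large.

If $K=1$, we instead take $\varphi\equiv1$ and $\tilde f_s=f_s=\tau_{Q,s}$. These constants need no neurons, and (9) and (10) still hold.

*Step 3: selecting the right network.* The $2T$ functions $(\pm y_k)_+/\omega_k^2$ have, up to additive constants, the form in Lemma A.3(a), with total coefficient sum $O(T)$. Produce them with $\kappa=\eta/(2d+2)$, at cost $\eta/2$. Then $(\pm y_k)_+$ is an affine function of one neuron with coefficient norm $O(T\omega_k^2)$.

Put $\nu=\eta/(32T)$ and define the scores
$$P_s=a\Big\{1+\tilde f_s-\frac4\nu\sum_{k\le T}(-s_ky_k)_+\Big\}.$$
List the vectors $s$ in Gray code order, so that each step flips one sign and sign $k$ flips $2^{T-k}$ times. Apply Lemma A.3(b). One flip of sign $k$ changes the last term by $O(aT^2\omega_k^2)$ in coefficient norm. By (7) and (9), the expected cost, including the final step to zero, is at most
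$$Ca\Big\{2^TT^2K^{(d+3)/2}+T^2\sum_{k\le T}(2^{T-k}+1)\,\omega_k^2\Big\}\le CaT^32^TK^{(d+3)/2}\le\eta/2$$
when $c$ is small.

*Step 4: the error.* Write $\max_sP_s=a(1+F_0)$. The final neuron is $a(1+F)$ with $F=\max(F_0,-1)$, so $|F-Z|\le|F_0-Z|$. The subtracted sum is nonnegative and vanishes for $s=s(x)$. Hence $|F_0|\le1+e_*$ everywhere.

Let $\Omega$ be the set where $\sum_Q\varphi_Q\ne1$ or some $|y_k|<\nu$. Its measure is at most $\eta/16$. Suppose that $x\notin\Omega$ and $e_*(x)\le1$. Then all $|\tilde f_s(x)|\le2$, and the subtracted term is at least $4$ for every $s\ne s(x)$. Thus $F_0(x)=\tilde f_{s(x)}(x)$, while $Z(x)=f_{s(x)}(x)$.

In all cases, therefore, $|F-Z|\le3e_*+2\cdot\mathbf 1_\Omega$. By (10),
$$\mathbb E\|F-Z\|_2^2\le18\,\mathbb E\|e_*\|_2^2+8|\Omega|\le\eta.\qquad∎$$

The next lemma is a piecewise linear form of the truncation property studied by Savaré (1996). Nakhleh and Nowak (2026) prove a related depth-free bound for path norms.

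**Lemma A.5.** *For continuous piecewise linear $f$ on $[0,1]$, let $V(f)$ be the total variation of $f'$ extended by zero to $\mathbb R$. Along every line parallel to a coordinate axis, an anchored network satisfies $V(g)\le2\,\mathrm{DP}\,e^{\mathrm{DP}}$.*

*Proof.* We first show that $V(f_+)\le V(f)$. List the slopes of $f$, with a zero at each end. Passing to $f_+$ replaces the slopes on each maximal interval where $f<0$ by a zero. If the interval reaches an endpoint, this amounts to deleting terms. Otherwise its slopes take both signs, so a zero can be inserted among them without changing the variation, and the other slopes can then be deleted. Deletion never increases variation.

Now $V$ is a seminorm that vanishes on constants, and $V(u_i)\le2$. By induction $V(h_{l,i})\le2e^{t_l}$, which gives the claim. ∎

The last lemma is the standard consequence of Dudley's entropy bound, concentration and peeling. We quote it; see van de Geer (2000, Chapters 5, 9 and 10) and Bartlett, Bousquet and Mendelson (2005).

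**Lemma A.6.** *Assume (C1) and (C2). Let $\mathcal F$ be a class of continuous functions, and let $\delta>0$ satisfy*
$$\int_0^\delta\{1+H_\infty(t,\mathcal F)\}^{1/2}\,dt\le\sqrt n\,\delta^2 .$$
*With probability at least $1-Ce^{-n\delta^2}$, every $g\in\mathcal F$ satisfies*
$$\mathcal R_n(g)\ge\mathcal R_n(g^*)+\tfrac12\|g-g^*\|_n^2-C\delta^2,$$
*where $C$ depends only on $\sigma$. If also $\|g-g^*\|_\infty\le b$ on $\mathcal F$, then with the same probability every $g\in\mathcal F$ satisfies*
$$\|g-g^*\|_2^2\le2\|g-g^*\|_n^2+C(b)\,\delta^2 .$$
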